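\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{P}{\rightarrow}}
\newcommand{\U}{\mathbf{U}}

\begin{document}

\noindent\textbf{\large Cure-rate estimators under Case-1 interval censoring: an elementary proof of the limit theorem}

\vskip 1em\noindent{\it Running title}: Limit laws for cure-rate estimators
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 1em\noindent\textbf{ABSTRACT. We give a short proof of the normal and half-normal limits stated by Sen and Tan for two cure-rate estimators based on current-status data. The data are compared with the unobserved cure indicators, whose sums form a Bernoulli random walk. The central limit theorem and optional stopping then suffice, without point processes or strong approximation. The original statement lacks a condition on the bias and is false without one. For each limit we find the necessary and sufficient condition, so that the theorem is proved in every case in which it is true.}

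\vskip 2em\noindent\textbf{1. Introduction}

\vskip 1em
Suppose that each subject in a study is examined once, and that the examination reveals only whether a certain event has already happened. Some subjects may never experience the event. Their proportion $p$ in the population is the \emph{cure-rate} of the mixture model of Berkson and Gage (1952). A subject who is examined very late and found event-free is probably cured, so it is natural to estimate $p$ from the latest examinations.

For right-censored data the nonparametric theory is set out in Maller and Zhou (1996). For the present scheme, known as \emph{Case-1 interval censoring}, Sen and Tan (2007) show that maximum likelihood is inconsistent. They estimate $1-p$ instead by a tail-average of the status indicators, or by a partial maximum of such averages. Their main result, Theorem 3, gives a normal limit for the first estimator and a half-normal limit for the second. Their argument, the only one we know of, proves convergence to a pair of Poisson processes, invokes a strong approximation by these processes, and quotes the half-normal law from Robbins \emph{et al.} (1968). We refer throughout to the arXiv version of their paper, and have not seen the journal version.

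In this paper we replace the first two steps by an exact decomposition, and the third by a short martingale calculation. Both devices have precedents. Einmahl \emph{et al.} (2008, proof of Theorem 1) couple the censoring indicators of the largest observations with iid Bernoulli variables, and obtain a normal limit with a bias term; our treatment of the first estimator is a version of theirs. The use of exponential martingales for crossing probabilities goes back to Ville and Wald, and is developed in Robbins and Siegmund (1970). No result of these papers is assumed. We use only the central limit theorem and the strong law for Bernoulli trials, the Markov and Chebyshev inequalities, and optional stopping.

The statement itself needs a correction, because it fails even at the cut-off that minimizes Sen and Tan's mean-square criterion (Example 1). The conditions we add are \emph{necessary} as well as sufficient, so no valid case is lost. On the other hand, their extreme-value assumption can be dropped for the first estimator and weakened for the second.

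Section 2 contains the model and the estimators. It also supplies a proof of Sen and Tan's likelihood identity, which they state without proof. Section 3 introduces the conditions on the cut-off, and Section 4 proves the limit theorem.

\vskip 2em\noindent\textbf{2. Model, a preliminary result and the estimators}

\vskip 1em
Fix $0<p<1$, and put $q=1-p$ and $\sigma=\sqrt{pq}$. Let $(\eta_i)$, $(T_i)$, $(Y_i)$ be independent iid sequences, where $\eta_i$ is Bernoulli$(q)$ and $T_i$, $Y_i$ have proper distribution functions $F$, $G$. The event time $X_i$ equals $T_i$ if $\eta_i=1$, and $\infty$ (cure) if $\eta_i=0$. The data are $(\delta_i,Y_i)$, $1\le i\le n$, where
\begin{equation}\label{delta}
\delta_i=I(X_i\le Y_i)=\eta_i-\eta_iI(T_i>Y_i).
\end{equation}
Neither $F$ nor $G$ need be continuous. We write $\bar F=1-F$, $\bar G=1-G$ and $H(x)=P\{Y\ge x\}$, where $Y$ has distribution $G$.

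\vskip 1em\noindent\textbf{The likelihood.} Let $d_1,\dots,d_n$ be the indicators $\delta_i$ listed by increasing examination time. For given $p$, the log-likelihood
$$L(f)=\sum_{i=1}^n[d_i\log f_i+(1-d_i)\log(1-f_i)],\qquad 0\log0=0,$$
is to be maximized over $0\le f_1\le\dots\le f_n\le q$. Put
$$\hat F_i=\max_{h\le i}\min_{k\ge i}\frac{d_h+\dots+d_k}{k-h+1}.$$
The following is Theorem 1 of Sen and Tan (2007); it is not needed later. We prove it by the level-set method of isotonic regression, as in Jordan \emph{et al.} (2019).

\vskip 1em\noindent{\sc Theorem 1.} The maximum is attained at $f_i=\min(\hat F_i,q)$.

\vskip 1em\noindent{\sc Proof:} Since $-\log f_i=\int_{f_i}^1ds/s$ and $-\log(1-f_i)=\int_0^{f_i}ds/(1-s)$,
$$-L(f)=\int_0^1\Big[(1-s)\sum_{i=1}^nd_i-\sum_{i:f_i>s}(d_i-s)\Big]\frac{ds}{s(1-s)}.$$
For $s\ge q$ the second sum is empty for all admissible $f$. For $s<q$ it is one of the numbers $C(h)=\sum_{i=h}^n(d_i-s)$, $1\le h\le n+1$. Now $\hat F_i>s$ means that $\max_{h\le i}C(h)>\max_{h>i}C(h)$, that is, that $i$ is at least the largest maximizer of $C$. So the proposed vector, which is admissible, minimizes the integrand for every $s$. $\Box$

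\vskip 1em\noindent\textbf{The estimators.} Let
$$K_n(x)=\sum_{i=1}^nI(Y_i\ge x),\qquad p_{1n}(x)=\frac{\sum_{i=1}^n\delta_iI(Y_i\ge x)}{K_n(x)},\qquad p_{2n}(x)=\max_{y\le x}p_{1n}(y).$$
Given non-random cut-off points $x_n$, the two estimators of $q$ are $p_{1n}(x_n)$ and $p_{2n}(x_n)$. Write
$$K=K_n(x_n),\qquad m=EK=nH(x_n),\qquad Z_{ln}=\sqrt K\,(p_{ln}(x_n)-q)/\sigma,\quad l=1,2.$$
We assume that $m\to\infty$, which follows from Sen and Tan's hypothesis $n\bar G(x_n)\to\infty$. By Chebyshev's inequality, a binomial variable with mean $\mu_n$ equals $\mu_n+O_P(\sqrt{\mu_n})$; we use this repeatedly. In particular $K/m\pto1$, and the event $K=0$ may be ignored.

\vskip 2em\noindent\textbf{3. Conditions on the cut-off point}

\vskip 1em
For $0<u<1$ let $Q(u)=\inf\{y:G(y)\ge1-u\}$ and $r(u)=\bar F(Q(u))$, and set $r(u)=1$ for $u\ge1$. The function $r$ is non-decreasing. It gives the chance that an uncured subject, examined at the upper $u$-quantile of $G$, is still event-free.

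\vskip 1em\noindent{\sc Condition B.1.} $\beta_n:=\sqrt m\,E[\bar F(Y)\mid Y\ge x_n]\to0$.

\vskip 1em\noindent{\sc Condition B.2.} $\sqrt m\,r(tm/n)\to0$ for every $t\ge1$.

\vskip 1em
B.1 says that the bias of the first estimator is negligible beside its standard deviation. The second estimator also uses tails containing $t$ times as many observations, and B.2 controls the bias on these. Note that B.2 forces $m/n\to0$, because $r=1$ on $[1,\infty)$.

\vskip 1em\noindent{\sc Example 1.} Let $G$ be continuous and $\bar F=\bar G^{\alpha}$, $\alpha>0$ (the Koziol--Green model). Then $r(u)=u^\alpha$ for $u<1$, and $\beta_n=\sqrt m\,(m/n)^\alpha/(1+\alpha)$. Each of B.1 and B.2 is equivalent to
$$m=o\big(n^{2\alpha/(1+2\alpha)}\big).$$
Sen and Tan's criterion for the cut-off is $pq/m+q^2(m/n)^{2\alpha}/(1+\alpha)^2$. At its minimum $\beta_n^2=p/(2\alpha q)$, and both conditions fail.

Take in particular $\bar G(x)=e^{-x}$ and $\bar F(x)=e^{-2x}$, with this cut-off. All the hypotheses of their Theorem 3 hold, and $x_n\to\infty$. Yet by Theorem 2 below, $Z_{1n}$ tends to Normal$(-1/2,1)$, and $Z_{2n}$ does not tend to the half-normal law.

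\vskip 2em\noindent\textbf{4. Limiting distributions}

\vskip 1em
Sen and Tan work under the following assumption, whose label we retain.

\vskip 1em\noindent{\sc Assumption A.2.} For some $a_n>0$, $b_n$ and some extreme-value distribution $G_e$, we have $n\bar G(a_nx+b_n)\to\Lambda(x):=-\log G_e(x)$ for all $x$.

\vskip 1em
Here $\bar G$ may be replaced by $H$, because $G_e$ is continuous and $\bar G(y)\le H(y)\le\bar G(y')$ for $y'<y$. Choosing $x$ with $\Lambda(x)=1$, we see that A.2 implies

\vskip 1em\noindent{\sc Assumption A.2$'$.} There are points $y_k$ with $kH(y_k)\to1$ as $k\to\infty$.

\vskip 1em
Every continuous $G$ also satisfies A.2$'$. Its only purpose is to limit ties.

Let $Z$ be standard normal, with distribution function $\Phi$ and density $\phi$, and put
$$W_j=\frac1\sigma\sum_{i=1}^j(\eta_i-q),\qquad M_k=\sqrt k\,\sup_{j\ge k}\frac{W_j}{j}.$$
We first prove directly the Bernoulli case of the result of Robbins \emph{et al.} (1968).

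\vskip 1em\noindent{\sc Lemma 1.} $M_k\dto|Z|$ as $k\to\infty$.

\vskip 1em\noindent{\sc Proof:} Fix $z>0$. Put $\theta=2z/\sqrt k$ and $\psi=\log Ee^{\theta W_1}$, so that $\psi>0$ and $\psi\sim\theta^2/2$. The martingale $R_j=\exp(\theta W_j-j\psi)$ satisfies $R_{j+1}\le e^{\theta/\sigma}R_j$, and tends to $0$ as $j\to\infty$ by the strong law. Let $\nu=\inf\{j\ge k:R_j>1\}$. Then
$$\{\nu<\infty\}=\{M_k>z_k\},\qquad\mbox{where }z_k=\sqrt k\,\psi/\theta\to z.$$
If $R_k>1$, then $\nu=k$. If $R_k\le1$, the martingale run from $k$ and stopped at $\nu$ is bounded by $e^{\theta/\sigma}$, so that $R_k=E[R_\nu I(\nu<\infty)\mid R_k]$, with $1<R_\nu\le e^{\theta/\sigma}$ when $\nu<\infty$. The two cases together give
$$P\{M_k>z_k\}\le E\min(1,R_k)\le e^{\theta/\sigma}P\{M_k>z_k\}.$$
By the central limit theorem $\log R_k\dto2zZ-2z^2$. Hence
$$P\{M_k>z_k\}\to E\min(1,e^{2zZ-2z^2})=\Phi(-z)+\int_{-\infty}^z\phi(x-2z)\,dx=2\Phi(-z).$$
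This holds for every $z>0$ and the limit is continuous in $z$, so by monotonicity $z_k$ may be replaced by $z$. $\Box$

\vskip 1em
To connect the walk with the data, write $Y_i=Q(U_i)$, with $U_i$ iid uniform on $(0,1)$, and \emph{relabel the $n$ subjects so that} $U_1<\dots<U_n$. Then $Y_1\ge\dots\ge Y_n$. The relabelling depends only on the uniforms, so the pairs $(\eta_i,T_i)$, $i\ge1$, keep their joint law and are independent of $\U=(U_1,\dots,U_n)$. Since $K$ is a function of $\U$ and $K\pto\infty$, conditioning on $K$ gives
\begin{equation}\label{rand}
W_K/\sqrt K\dto Z,\qquad M_{tK}\dto|Z|\quad(t=1,2,\dots).
\end{equation}
By Eq.(\ref{delta}), for $j\le n$,
$$V_j:=\frac1\sigma\sum_{i=1}^j(\delta_i-q)=W_j-\frac{D_j}{\sigma},\qquad\mbox{where }D_j=\sum_{i=1}^j\eta_iI(T_i>Y_i).$$
Let $j^*=K_n(Y_j)$ be the last index tied with $j$; for continuous $G$, simply $j^*=j$. The values of $K_n(y)$ for $y\le x_n$ are exactly the $j^*$ with $K\le j\le n$. Therefore
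\begin{equation}\label{rep}
Z_{1n}=\frac{V_K}{\sqrt K},\qquad Z_{2n}=\sqrt K\max_{K\le j\le n}\frac{V_{j^*}}{j^*}\le M_K.
\end{equation}

\vskip 1em\noindent{\sc Theorem 2.} Suppose that $m\to\infty$.
\begin{itemize}
\item[(a)] Under A.2, $\Lambda(x_n')\to\infty$, where $x_n'=(x_n-b_n)/a_n$.
\item[(b)] For any $G$, $Z_{1n}\dto Z$ if and only if B.1 holds. More generally, if $\beta_n\to\beta<\infty$, then $Z_{1n}\dto Z-\beta\sqrt{q/p}$.
\item[(c)] Under A.2$'$, and so under A.2, $Z_{2n}\dto|Z|$ if and only if B.2 holds.
\end{itemize}

\noindent{\sc Proof:}

\noindent(a) If $\Lambda(x)<\infty$, then $nH(a_nx+b_n)$ is bounded while $nH(x_n)\to\infty$. So eventually $x_n'<x$ and $\Lambda(x_n')\ge\Lambda(x)$. Finally, $\Lambda$ takes arbitrarily large finite values.

\vskip .7em\noindent(b) $D_K$ counts the subjects with $\eta_i=1$ and $T_i>Y_i\ge x_n$, so it is binomial with mean $q\beta_n\sqrt m$. Since $K/m\pto1$, Eq.(\ref{rep}) gives
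$$Z_{1n}=W_K/\sqrt K-\beta_n\sqrt{q/p}+o_P(1+\beta_n).$$
By Eq.(\ref{rand}), along any subsequence on which $\beta_n\to\beta\in[0,\infty]$ the limit is $Z-\beta\sqrt{q/p}$, read as $-\infty$ if $\beta=\infty$. Both assertions follow.

\vskip .7em\noindent(c) \emph{Sufficiency.} We already have $Z_{2n}\le M_K\dto|Z|$, so only a lower bound is needed. Fix $z>0$ and an integer $t\ge2$, and define
$$\tau=\inf\{j\ge K:\sqrt K\,W_j/j>z\},\quad J=\#\{i:U_i\le2tm/n\},\quad g=\max_{j\le J}(j^*-j).$$
As $m/n\to0$, we have $J/m\pto2t$. Moreover
\begin{equation}\label{small}
D_J=o_P(\sqrt m),\qquad g=o_P(m).
\end{equation}
The first relation holds because $ED_J\le2tm\,r(2tm/n)=o(\sqrt m)$ by B.2. The second is trivial for continuous $G$. In general, put $\ell(s)=K_n(y_{\lceil n/(sm)\rceil})$ for $s>0$. This is binomial, and $\ell(s)/m\pto s$ by A.2$'$. Also, $j\le\ell(s)$ implies $j^*\le\ell(s)$. Applying this to $s=\varepsilon,2\varepsilon,\dots$, up to the first multiple of $\varepsilon$ above $2t$, gives $P\{g\le2\varepsilon m\}\to1$ for each $\varepsilon>0$.

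Let $A_n=\{\tau<tK,\ tK+g\le J\}$. The second requirement holds with probability tending to one. If $M_K>z$, then either $\tau<tK$ or $M_{tK}>z\sqrt t$. Hence by Eq.(\ref{rand}),
$$\liminf P(A_n)\ge2\Phi(-z)-2\Phi(-z\sqrt t).$$
Given $\U$, the indices $j^*$ are fixed and $\{\tau=j\}$ depends only on $\eta_1,\dots,\eta_j$. Thus
$$E[(W_{\tau^*}-W_\tau)^2I(A_n)\mid\U]\le\sum_{j\le J}P\{\tau=j\mid\U\}(j^*-j)\le g,$$
and $(W_{\tau^*}-W_\tau)I(A_n)=o_P(\sqrt m)$ by the conditional Chebyshev inequality. On $A_n$ we have $K\le\tau\le\tau^*\le J$, so Eq.(\ref{rep})--(\ref{small}) yield
$$Z_{2n}\ge\frac{\sqrt K\,V_{\tau^*}}{\tau^*}\ge z\Big(1-\frac gK\Big)-\frac{|W_{\tau^*}-W_\tau|+D_J/\sigma}{\sqrt K}=z-o_P(1).$$
For $0\le z'<z$, therefore, $\liminf P\{Z_{2n}>z'\}\ge2\Phi(-z)-2\Phi(-z\sqrt t)$. Letting $t\to\infty$ and then $z\downarrow z'$ gives the required bound.

\vskip .7em\noindent\emph{Necessity.} If B.2 fails, there are $t\ge1$, $c>0$ and a subsequence on which $r(tm/n)\ge c/\sqrt m$. We work along it, with $n$ large. Now put $J=\#\{i:U_i\le tm/n\}$ and $\theta=qc/\sqrt m\le1$. Given $\U$, the $\delta_i$ are independent with means $q-qr(U_i)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
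$$E[e^{\theta(\delta_i-q)}\mid\U]\le1-\theta qr(U_i)+\theta^2\le\exp\{\theta^2I(i\le J)\}.$$
So, given $\U$, the sequence $\exp\{\theta\sigma(V_j-V_K)-\theta^2\min(j,J)\}$, $K\le j\le n$, is a positive supermartingale with initial value at most $1$. By optional stopping,
$$P\Big\{\max_{K\le j\le n}(V_j-V_K)\ge a\sqrt m\ \Big|\ \U\Big\}\le\exp(q^2c^2J/m-qc\sigma a).$$
Fix $a$ so large that this is at most $1/2$ on $\{J\le2tm\}$, an event whose probability tends to one. Given $\U$, the maximum is independent of $\{W_K\le-a\sqrt m\}$, and $P\{W_K\le-a\sqrt m\}\to\Phi(-a)$. If the latter event occurs and the maximum is below $a\sqrt m$, then $V_j<0$ for all $K\le j\le n$, because $V_K\le W_K$. Hence
$$\liminf P\{Z_{2n}\le0\}\ge\Phi(-a)/2>0$$
along the subsequence, which rules out the limit $|Z|$. $\Box$

\vskip 1em\noindent{\sc Remark 1.} Sen and Tan also express the two limits through a Poisson process $N(x)$ with mean $\Lambda(x)$, independent of $(\eta_i)$ and defined where $\Lambda(x)<\infty$. As $x$ decreases from $x_n'$, this process visits every integer from $N=N(x_n')$ upwards, so their expressions are $W_N/\sqrt N$ and $M_N$. By Part (a), $N\pto\infty$. These expressions therefore tend to $Z$ and $|Z|$, exactly as in Eq.(\ref{rand}), with no bias condition.

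\vskip 1em\noindent{\sc Remark 2.} In the original argument the bias is lost in the passage from the data to the Poisson process. Theorem 2 of Sen and Tan (2007) asserts an approximation that is uniform over $\{x:0<G_e(x)<1\}$. This cannot hold on the whole of that set, where the empirical counts are at most $n$ and the Poisson counts are unbounded. In the proof above, the bias is carried by the explicit term $D_j$.

\vskip 2em\centerline{\bf REFERENCES}
\begin{description}
\item Berkson, J. \& Gage, R.P. (1952). Survival curve for cancer patients following treatment. \emph{J. Amer. Statist. Assoc.} \textbf{47}, 501--515.
\item Einmahl, J.H.J., Fils-Villetard, A. \& Guillou, A. (2008). Statistics of extremes under random censoring. \emph{Bernoulli} \textbf{14}, 207--227.
\item Jordan, A.I., M\"uhlemann, A. \& Ziegel, J.F. (2019). Optimal solutions to the isotonic regression problem. arXiv:1904.04761.
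\item Maller, R.A. \& Zhou, X. (1996). \emph{Survival analysis with long-term survivors}. Wiley, Chichester.
\item Robbins, H. \& Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.} \textbf{41}, 1410--1429.
\item Robbins, H., Siegmund, D. \& Wendel, J. (1968). The limiting distribution of the last time $s_n\ge n\varepsilon$. \emph{Proc. Nat. Acad. Sci.} \textbf{61}, 1228--1230.
\item Sen, A. \& Tan, F. (2007). Cure-rate estimation under Case-1 interval censoring. arXiv:math/0701358. Journal version: \emph{Statist. Methodol.} \textbf{5} (2008), 106--118.
\end{description}

\end{document}
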